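\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Recovering Typical Causal Mechanisms from Experts\\ with Logarithmic Focus Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedenberg and Halpern proposed reconciling experts who disagree about a causal mechanism by finding a model that can explain what each of them saw within her focus area. We ask when such a model must be the true one. Suppose that a binary outcome is a uniformly random function of $n$ binary causes that do not affect one another. Each expert accurately reports how the outcome responds to the causes in her focus area, in one context that she does not disclose, and each focus area is studied in every context. We prove that, for large $n$ not close to a power of two, with high probability the true mechanism is the only function of these causes that explains all the reports if and only if the focus areas of size at least $\log_2 n$ together cover all the causes. The areas need not overlap. By contrast, existing combination operators need an expert who has considered all $n$ causes, and averaging the reports needs focus areas of size about $n/2$. Logarithmic focus also suffices for an arbitrary mechanism whose table has been perturbed by a little random noise. Finally, we consider acyclic binary models with in-degree at most $n$, subexponentially many variables, and random equations. Under a positivity condition, and given all reports with just one more variable in focus, we recover the graph and every equation in time polynomial in the size of the reports. The extra variable can be necessary.
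\end{abstract}

\section{Introduction}

A policymaker who must predict the effect of changing many factors at once can seldom find anyone who has studied them all. One laboratory has varied a few of the factors and another has varied a few others. Each has left the remaining factors at whatever values they happened to have, usually without recording them. Their conclusions will conflict, even if neither has made a mistake. The policymaker would like to know whether the true mechanism can be pieced together from such conclusions.

Work on combining causal models has mainly asked when a combination is coherent. \citet{BDL14} showed that no aggregation rule meets a certain list of requirements. \citet{ACH18} identified compatible models and gave a way to merge them. \citet{FH18} (FH below) added \emph{focus areas}, which record the variables that an expert considered. They accept one model in place of another if it \emph{can explain} the other's observations by appeal to a suitable context, and they measure the complexity of an explanation by the number of contexts it uses. Neither of the last two papers gives conditions under which explaining or merging leads to a mechanism that no expert knew. Indeed, both operators copy each equation from a single expert, so they can find an equation with $n$ causes only if somebody has already considered all $n$.

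Results about population-level reports are discouraging. Marginal causal models constrain a joint model but in general do not determine it \citep{Gresele22}. \citet{RS26} show that reports on separate causes of a shared outcome leave the interaction between the causes undetermined, and they obtain identification by assuming that there is no interaction. Even the average responses to all sets of $d$ causes determine a random Boolean mechanism only once $d$ is about $n/2$ \citep{Chen26}.

We show that explanation in the sense of FH, restricted to one context per expert, needs exponentially smaller focus areas than any of these methods. The disagreements that averaging removes carry enough information to determine the mechanism. Throughout, variables are binary, reports are accurate, and the panel of experts is \emph{complete}: each focus area under consideration has been studied in every context, although nobody says in which.

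Our main result, Theorem~\ref{thm:main}, concerns a random function of $n$ causes that do not affect one another. It says that, with high probability, focus areas add up. If each area $G$ satisfies $2^{|G|}\ge(1+\epsilon)n$, and their union has at least a suitable constant times $\log n$ elements, then the reports determine everything that experts whose focus was the whole union could have reported. If the union contains all the causes, exactly one function explains the reports. On the other hand, reports from an area with $2^{|G|}\le(1-\epsilon)n$ say nothing about a uniformly random function. Apart from at most one borderline size, this characterizes the families of focus areas that identify the mechanism (Corollary~\ref{cor:iff}). How the areas overlap plays no role; even pairwise disjoint areas determine all the interactions among them. The positive result also holds for an arbitrary function whose values are flipped independently with probability $\delta\in[1/n,1/2]$, with areas of size $\log_2(n/\delta)+O(1)$.

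We then allow the causes to affect one another through an unknown acyclic graph of in-degree at most $n$. Given random equations and a positivity condition, the reports for all focus areas $G$ up to the size at which $2^{|G|-1}\ge(1+\epsilon)n$ determine the graph and all the equations, by an efficient algorithm (Theorem~\ref{thm:whole}). This threshold is sharp as well. Thus, in the worst case, causal dependence among the causes costs each expert one more variable.

Mathematically, these are \emph{shotgun assembly} problems \citep{MR19}, in which a random structure must be rebuilt from pieces whose locations are unknown. The closest results that we know of concern lattice labelings given by overlapping boxes \citep{DL22}, colorings of the hypercube given by balls \citep{PRS22}, and square matrices given by their rows and columns \citep{ADV23,BKST24}; the last corresponds to two disjoint focus areas of size $n/2$. We borrow two ideas from this literature: that a pattern occurring only once serves as a landmark, and that one should bound the number of false assemblies of a small window, as is done for random jigsaw puzzles \citep{BFM20,NPS17}. Our problem differs in that the family of directions is arbitrary, two pieces may share no more than one bit, and a rival function need only \emph{contain} the reported pieces.

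Section~\ref{sec:models} sets out the framework. Section~\ref{sec:combine} treats a single mechanism and arbitrary focus areas, and Section~\ref{sec:whole} treats whole models. Section~\ref{sec:conclusion} discusses what remains open.

\section{Causal Models, Focus, and Reports}\label{sec:models}

We use structural causal models \citep{HP05} in which every variable has range $\bits$. A model $M$ has exogenous and endogenous variables, and an equation for each endogenous variable $C$ that gives its value as a function of the other variables. The variables on which this function depends are the \emph{parents} of $C$, denoted $\Par(C)$. The graph with an edge from each parent to its child is assumed to be acyclic. A \emph{context} $\vec u$ is a setting of the exogenous variables. We write $(M,\vec u)\models[G\gets x](C=c)$ if $C$ has value $c$ in context $\vec u$ when the variables in $G$ are set to $x$. As in FH, $G$ may include exogenous variables. Logarithms are to base 2, and $[n]=\{1,\ldots,n\}$.

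An expert whose focus area for $C$ is $G$ supplies an equation $f:\bits^G\to\bits$. For FH, a model $M$ whose own focus includes $G$ can explain this equation if, for each $x$, some context $\vec u$ satisfies $(M,\vec u)\models[G\gets x](C=f(x))$. The \emph{complexity} of the explanation is the least number of contexts that suffice for all $x$. We take the policymaker's model to have all variables in focus. For small focus areas, only explanations of complexity 1 can be informative, as the following observation shows.

\begin{proposition}
Let $M$ have $n$ exogenous variables, and let $C=1$ iff more than half of them are 1. Then $M$ explains, with complexity at most 2, every equation for $C$ whose focus area consists of fewer than $n/2$ of them.
\end{proposition}

\begin{proof}
Whatever the expert does to her focus area, $C=0$ in the all-0 context and $C=1$ in the all-1 context.
\end{proof}

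Complexity 1 is also what we expect of an expert who runs all her experiments against a fixed background. We therefore adopt it from now on.

\begin{definition}
The \emph{report} on $C$ with focus $G$ in $(M,\vec u)$ is the function $f:\bits^G\to\bits$ such that $(M,\vec u)\models[G\gets x](C=f(x))$ for all $x$. Let $D_M(C,G)$ be the set of these reports as $\vec u$ ranges over all contexts. $M$ \emph{explains} $f$ if $f\in D_M(C,G)$.
\end{definition}

A complete panel for $G$ gives the policymaker the set $D_M(C,G)$. She does not learn which context produced which report.

\begin{example}
Suppose that $C$ is a function of four exogenous variables. Write a report as the list of its values at $00,01,10,11$. Experts with focus $\{X_1,X_2\}$ report
\[
1110,\quad 1001,\quad 0100,\quad 0000,
\]
and experts with focus $\{X_3,X_4\}$ report
\[
1100,\quad 1010,\quad 1000,\quad 0100.
\]
Neither focus area includes the other, so the FH operator does not apply. But a function of these four variables that explains everybody must use each report in exactly one of the four settings of the other two variables. The reports in the second list add up to $(3,2,1,0)$. So the reports in the first list, which contain 3, 2, 1, and 0 ones, belong to $X_3X_4=00,01,10,11$, in that order. This determines the equation for $C$. The average reports would not, since replacing $1001$ and $0100$ by $0101$ and $1000$ leaves both averages unchanged.
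\end{example}

Not every mechanism can be recovered in this way. The parity of $n$ variables and its negation yield the same reports for every focus area that omits a variable. We thus consider mechanisms with some randomness in them.

\begin{definition}
For $0<h\le1$, a random Boolean function is \emph{$h$-random} if its values at distinct inputs are independent, and at each input each of the two values has probability at most $2^{-h}$.
\end{definition}

A uniformly random function is $1$-random. If we start with any function and flip each of its values independently with probability $\delta\le1/2$, the result is $\delta$-random, because $1-\delta\le2^{-\delta}$.

\section{Combining Focus Areas}\label{sec:combine}

In this section the true model has exogenous variables $X_1,\ldots,X_n$ and the single equation $C=F(X_1,\ldots,X_n)$. We identify $X_i$ with $i$ and write $D_F(G)$ for the set of reports with focus $G$.

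\subsection{The threshold}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are $K,\gamma>0$ such that, for all sufficiently large $n$ and all $h\in[1/n,1]$, an $h$-random function $F:\bits^n\to\bits$ has the following property with probability at least $1-2^{-\gamma n}$.

Let $\A$ be any family of subsets of $[n]$ such that
\[
h\,2^{|G|}\ge(1+\epsilon)n\quad\text{for all }G\in\A,
\]
and whose union $B$ has at least $K\log n$ elements. Then a function $F':\bits^n\to\bits$ satisfies $D_F(G)\subseteq D_{F'}(G)$ for all $G\in\A$ iff there is a permutation $\phi$ of $\bits^{[n]-B}$ such that
\[
F'(x,\phi(z))=F(x,z)\quad\text{for all }x\in\bits^B\text{ and }z\in\bits^{[n]-B}.
\]
In particular, if $B=[n]$, then $F$ is the only function that explains all the reports.
\end{theorem}

The variables outside $B$ are causes that no expert has considered, so we could not hope to learn how their settings are labeled. The theorem says that nothing else is lost. In particular, every explanation $F'$ satisfies $D_{F'}(B)=D_F(B)$. No assumption is made about the form of $F'$.

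Below the threshold, a typical mechanism explains anything that an expert might say.

\begin{proposition}\label{pro:small}
Let $F$ be uniformly random and let $n$ be sufficiently large. With probability at least $1-2^{-n}$, for every $G$ with $2^{|G|}\le n-3\log n$, the set $D_F(G)$ contains every function $\bits^G\to\bits$.
\end{proposition}

\begin{proof}
The $2^{n-|G|}$ settings of the variables outside $G$ give independent reports, each equal to a given $f$ with probability $2^{-2^{|G|}}$. Since $|G|\le\log n$, the product of these two numbers is at least $n^2$. So $f\notin D_F(G)$ with probability at most $e^{-n^2}$. There are at most $4^n$ pairs $(G,f)$.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $\epsilon\in(0,1)$, and suppose that no power of 2 lies strictly between $n-3\log n$ and $(1+\epsilon)n$. With probability $1-2^{-\Omega(n)}$, a uniformly random $F$ satisfies the following for every family $\A$ of focus areas.
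\begin{enumerate}[(a)]
\item If the areas in $\A$ of size at least $\log n$ cover $[n]$, then $F$ is the only function on $\bits^n$ that explains all its reports with focus in $\A$.
\item If they do not, then some $F'\ne F$ has $D_{F'}(G)=D_F(G)$ for all $G\in\A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main} with $h=1$. For (b), let $j$ lie in no area of size at least $\log n$, and put $F'(x)=F(x+e_j)$, where adding $e_j$ flips coordinate $j$. If $j\notin G$, then clearly $D_{F'}(G)=D_F(G)$. If $j\in G\in\A$, then $D_F(G)$ contains every function by Proposition~\ref{pro:small}, and hence so does $D_{F'}(G)$. Finally, the probability that $F$ is independent of some variable is at most $n2^{-2^{n-1}}$.
\end{proof}

The threshold is not an artifact of ignoring how often each report occurs. If $2^d\le(1-\epsilon)n$, then all the frequencies of all reports with at most $d$ variables in focus can be written in $2^{2^d+O(\log^2n)}=o(2^n)$ bits, which is too few to specify a uniformly random $F$.

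A complete panel is large, but not much larger than it has to be. Suppose that there are at most $n$ areas, each of size $d$, and that each expert picks an area and a context uniformly at random. By the coupon collector bound, $O(n^22^{n-d})$ experts make the panel complete with probability $1-o(1)$. Since a report has $2^d$ bits, any method of learning a uniformly random $F$ from these experts needs $\Omega(2^{n-d})$ of them.

The rest of this section proves Theorem~\ref{thm:main}. We first show that a small subcube can be assembled from reports only in the correct way. A counting argument then shows that every explanation contains each of these subcubes exactly once. Finally, we show that they must be in the right places.

\subsection{Slices and blocks}

Let $d$ be the least integer with $h2^d\ge(1+\epsilon)n$, and let $q=2^d$. Then $q\le4n^2$, so $d\le3\log n$. Put
\[
\theta=\frac{\epsilon}{1+\epsilon},\qquad a=\lceil2/\epsilon\rceil,\qquad k=a^2,\qquad t_0=\lceil6k+24/\theta^2\rceil,
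\]
and note that $(1-\theta)hq\ge n$. Constants in asymptotic notation depend only on $\epsilon$, and ``with high probability'' means with probability $1-2^{-\Omega(n)}$.

For $G\subseteq[n]$, a \emph{$G$-subcube} of $\bits^n$ is obtained by fixing the coordinates outside $G$. The \emph{pattern} of $F$ on it is the induced function on $\bits^G$. Thus $D_F(G)$ is the set of patterns of $F$ on $G$-subcubes.

A \emph{chain} is a sequence $G_1,\ldots,G_t$ of $d$-element subsets of $[n]$, each containing an element that lies in none of the earlier ones. Fix a chain with $t\in\{t_0,t_0+1\}$, and let $T$ be its union. A \emph{block} is a $T$-subcube, and a \emph{slice} with \emph{direction} $i$ is a $G_i$-subcube. A slice has $q$ points and lies in one block. Each point is on $t$ slices. A block has at most $q^t=n^{O(1)}$ points. We call $W=\bits^T$ the \emph{window}, and define its slices in the same way. Each point or slice of $W$ has a \emph{copy} in each block, namely the one with the same coordinates in $T$.

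\begin{lemma}\label{lem:geometry}
\begin{enumerate}[(a)]
\item Two distinct slices share at most $q/2$ points. Any $\mu\ge1$ distinct slices through a common point cover at least $(\mu+1)q/2$ points.
\item If $A\subseteq W$ is nonempty and the slices that meet $A$ do not cover $W$, then they cover at least $tq/3$ points outside $A$.
\item If $A\subseteq W$ and $|A|\le|W|/2$, then $\sum_L|L-A|\ge|A|/2$, where the sum is over the slices $L$ that meet $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Distinct slices are disjoint or meet in a subcube of dimension less than $d$. Order the slices through a point $y$ by direction. Each one has a free coordinate on which all the earlier ones agree with $y$. So each after the first contributes at least $q/2$ new points.

(b) Join two points of $W$ if they lie on a common slice. This graph is connected and vertex-transitive, and by (a) its degree $\Delta$ satisfies $\Delta+1\ge(t+1)q/2$. In a connected vertex-transitive graph of degree $\Delta$, every vertex cut has at least $2(\Delta+1)/3$ vertices \citep[Theorem~3.4.2]{GR01}. The points in question form a vertex cut.

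(c) Let $f$ be the indicator function of $A$, with Fourier coefficients $\hat f(S)$ for $S\subseteq T$. The average of the variance of $f$ over the slices with direction $i$ is $\sum_{S\cap G_i\ne\emptyset}\hat f(S)^2$. Every nonempty $S$ meets some $G_i$, so the sum of these averages is at least the variance of $f$. Multiplying by $|W|$ gives
\[
\sum_L\frac{|L\cap A|\,|L-A|}{q}\ \ge\ |A|\Bigl(1-\frac{|A|}{|W|}\Bigr)\ \ge\ \frac{|A|}{2}.
\]
Since $|L\cap A|\le q$, the claim follows.
\end{proof}

Two distinct slices are \emph{twins} if they have the same direction and $F$ has the same pattern on them. A slice with a twin is \emph{repeated}. Near the threshold there can be exponentially many repeated slices, but they are spread thinly.

\begin{lemma}\label{lem:repeat}
With high probability, each block contains at most $k$ repeated slices.
\end{lemma}

\begin{proof}
We exclude three events.

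First, a block may contain a pair of twins. There are $2^nn^{O(1)}$ candidate pairs. Slices with the same direction are disjoint, so each pair are twins with probability at most $2^{-hq}\le2^{-(1+\epsilon)n}$.

Second, there may be a block $\beta$ and $a$ other blocks, each containing a twin of a slice of $\beta$. There are $2^{(a+1)n}n^{O(1)}$ ways to choose the blocks and slices. Given $F$ on $\beta$, a choice prescribes $aq$ values outside $\beta$. The total probability is thus at most $2^{n-a\epsilon n}n^{O(1)}\le2^{-n}n^{O(1)}$.

Third, a block $\beta'$ may contain $a$ distinct slices that have twins in a single block $\beta\ne\beta'$. By Lemma~\ref{lem:geometry}(a) and the Cauchy--Schwarz inequality, these slices cover at least
\[
\frac{(aq)^2}{aq+a(a-1)q/2}=\frac{2aq}{a+1}
\]
points, whose values are prescribed by $F$ on $\beta$. The total probability is at most
\[
2^{2n}\,n^{O(1)}\,2^{-2(1+\epsilon)na/(a+1)}\le2^{-2n/(a+1)}n^{O(1)}.
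\]

Suppose that none of these events occurs, and choose a twin for each repeated slice of a block $\beta$. The chosen twins lie outside $\beta$. They are distinct, since two slices with a common twin are themselves twins. They lie in fewer than $a$ blocks, with fewer than $a$ in each.
\end{proof}

\subsection{A window can be assembled only from one block}

A \emph{placement} is an injective, direction-preserving map from all but at most $k$ of the slices of $W$ to slices of $\bits^n$. It \emph{matches} $g:W\to\bits$ if the pattern of $g$ on each placed slice is the pattern of $F$ on its image. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:rigid}
With high probability, every $g:W\to\bits$ that is matched by some placement is the pattern of $F$ on a block.
\end{lemma}

\begin{proof}
Fix a placement. The notions that we now define depend only on the placement, not on $F$ or $g$.

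Let $P\subseteq\bits^n$ be the union of the image slices. For each placed slice $L$ with direction $i$ and each $v\in L$, \emph{link} $v$ to the point of the image of $L$ that agrees with $v$ on $G_i$. This gives a bipartite multigraph between $W$ and $P$. Each point of $W$ has at least $t-k$ links. By injectivity, the number of links of a point of $P$ is the number of image slices through it, which is between 1 and $t$.

A \emph{class} is the set of points of $P$ in one connected component. If the placement matches some $g$, then $F$ is constant on each class. This has probability at most $2^{-hr}$, where $r$ is $|P|$ minus the number of classes. A point of $P$ is \emph{single} if it is alone in its class, and \emph{split} otherwise. Let $\sigma$ be the number of split points, and let $m$ be the number of blocks that meet $P$.

A point of $W$ is \emph{intact} if all $t$ of its slices are placed; at most $kq$ points are not. For a block $\beta$, let $W_\beta$ be the set of intact points whose links all go to one single point in $\beta$. If $v\in W_\beta$, that point agrees with $v$ on every $G_i$, so it is the copy of $v$. Hence
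\begin{equation}\label{eq:aligned}
\text{every slice that meets $W_\beta$ is placed on its copy in $\beta$.}
\end{equation}
Call the placement \emph{honest} if, for some $\beta$, the slices that meet $W_\beta$ cover $W$. By \eqref{eq:aligned}, a function matched by such a placement is the pattern of $F$ on $\beta$. So it suffices to show that, with high probability, there is no dishonest placement on whose classes $F$ is constant. Assume from now on that the placement is dishonest.

\medskip\noindent\emph{Step 1: a block that contains a single point contains at least $8q/\theta$ split points.}
Call a single point \emph{stray} if it is linked to no intact point. Distinct single points lie in distinct components, so there are at most $kq$ stray points. A single point of $\beta$ that is not stray is the copy of a point of $W_\beta$.

Suppose that $\beta$ contains a single point $y$. If $W_\beta$ is empty, then all single points of $\beta$ are stray. A point of $W$ linked to $y$ sends all its links to $y$, so $|P\cap\beta|\ge(t-k)q/2$ by Lemma~\ref{lem:geometry}(a). If $W_\beta$ is nonempty, then by dishonesty and Lemma~\ref{lem:geometry}(b), the slices meeting it cover at least $tq/3$ points outside it. By \eqref{eq:aligned}, the copies of these points in $\beta$ belong to $P$, and each is split or stray. In both cases $\beta$ contains at least $(t/3-2k)q\ge8q/\theta$ split points.

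A block that meets $P$ and has no single point contains at least $q$ split points. So in any case $\sigma\ge q$.

\medskip\noindent\emph{Step 2: $r\ge(1-\theta)qm+\theta\sigma/8$.}
Give a point $y\in P$ in block $\beta$ the weight
\[
\omega(y)=1-\frac{(1-\theta)q}{|P\cap\beta|}.
\]
Since $|P\cap\beta|\ge q$, we have $\omega(y)\ge\theta$. The total weight is $|P|-(1-\theta)qm$. Writing $\omega(\Gamma)$ for the weight of a class $\Gamma$, we thus have
\begin{equation}\label{eq:weight}
r-(1-\theta)qm=\sum_\Gamma\bigl(\omega(\Gamma)-1\bigr).
\end{equation}

We claim that $\omega(\Gamma)-1\ge\theta|\Gamma|/4$ if $|\Gamma|\ge2$. Suppose first that some point of $\Gamma$ lies in a block with $|P\cap\beta|\ge4q/\theta$. That point has weight at least $1-\theta/4$, so
\[
\omega(\Gamma)-1\ge\theta(|\Gamma|-1)-\theta/4\ge\theta|\Gamma|/4.
\]
Otherwise, by Lemma~\ref{lem:geometry}(a), each point of $\Gamma$ has fewer than $8/\theta$ links. The component of $\Gamma$ contains a point of $W$, and hence at least $t-k\ge16/\theta^2$ links. So $|\Gamma|\ge2/\theta$, and $\omega(\Gamma)-1\ge\theta|\Gamma|-1\ge\theta|\Gamma|/2$. This proves the claim.

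The classes of split points therefore contribute at least $\theta\sigma/4$ to \eqref{eq:weight}. The single points of any one block contribute at least $-q$ in total. By Step 1, at most $\theta\sigma/(8q)$ blocks contain a single point. Hence \eqref{eq:weight} is at least $\theta\sigma/8$.

\medskip\noindent\emph{Step 3: for some block $\beta_0$ that meets $P$, all but $O(\sigma/q)$ slices of $W$ are placed on their copies in $\beta_0$.}
Let $Y$ be the set of points of $W$ that lie in no $W_\beta$. An intact point of $Y$ sends $t$ links to split points, and the split points have at most $t\sigma$ links altogether. So $|Y|\le\sigma+kq\le(k+1)\sigma$.

Among the blocks that meet $P$, choose $\beta_0$ to maximize $|W_{\beta_0}|$. The sets $W_\beta$ are disjoint, so $|W_\beta|\le|W|/2$ for $\beta\ne\beta_0$. By \eqref{eq:aligned}, a slice meets at most one of these sets, and its remaining points are then in $Y$. Lemma~\ref{lem:geometry}(c) now gives
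\[
\sum_{\beta\ne\beta_0}|W_\beta|\le2\sum_L|L\cap Y|=2t|Y|.
\]
Thus $|W-W_{\beta_0}|\le(2t+1)(k+1)\sigma$. It follows that at most $t(2t+1)(k+1)\sigma/q$ slices miss $W_{\beta_0}$. All the others are placed on their copies in $\beta_0$.

\medskip\noindent\emph{Step 4: the union bound.}
Fix $m$ and $l=\lfloor\sigma/q\rfloor\ge1$. Note that $m=n^{O(1)}$, since $m$ is at most the number of slices of $W$. To specify a dishonest placement with these parameters, we list its $m$ blocks, starting with $\beta_0$. We then name each of the $O(l)$ exceptional slices of Step 3 and say where in these blocks it is placed, if anywhere. So there are at most $2^{nm+O(l\log n)}$ such placements. By Step 2 and the inequality $(1-\theta)hq\ge n$, the function $F$ is constant on the classes of any one of them with probability at most
\[
2^{-hr}\le2^{-nm-\theta nl/8}.
\]
Summing over $l\ge1$ and the $n^{O(1)}$ values of $m$ gives $2^{-\Omega(n)}$.
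\end{proof}

\subsection{From blocks to the whole mechanism}

\begin{lemma}\label{lem:permute}
Suppose that $F$ satisfies the conclusions of Lemmas~\ref{lem:repeat} and~\ref{lem:rigid}, and that $D_F(G_i)\subseteq D_{F'}(G_i)$ for $i=1,\ldots,t$. Then the patterns of $F$ on the blocks are distinct, and each is the pattern of $F'$ on exactly one block.
\end{lemma}

\begin{proof}
Let $E$ be the number of slices in a block. Since $E\ge t>k$, every block contains an unrepeated slice, so the block patterns of $F$ are distinct.

Call a block \emph{missing} if its pattern under $F$ is not a block pattern of $F'$. Suppose that there are $b>0$ missing blocks. For each block that is not missing, set aside one block on which $F'$ has its pattern. Exactly $b$ blocks are left over.

For each unrepeated slice $L$ of a missing block, choose a slice $L'$ with the same direction on which $F'$ has the pattern that $F$ has on $L$. Distinct slices $L$ give distinct slices $L'$. No $L'$ lies in a block that was set aside, since $L$ would then have a twin in a block that is not missing. So the $b$ leftover blocks contain at least $b(E-k)$ chosen slices, and one of them contains at least $E-k$.

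Let $g$ be the pattern of $F'$ on that block. The map $L'\mapsto L$ yields a placement that matches $g$. By Lemma~\ref{lem:rigid}, $g$ is the pattern of $F$ on some block $\beta$. This block has a slice with the same direction and pattern as an unrepeated slice of a missing block, so $\beta$ is that missing block. But its pattern $g$ is a block pattern of $F'$, a contradiction.

Thus no block is missing. Since $F$ and $F'$ have equally many blocks, each pattern occurs exactly once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $2^{O(\log^2n)}$ chains of length $t_0$ or $t_0+1$. So with high probability Lemmas~\ref{lem:repeat} and~\ref{lem:rigid} hold for all of them at once. Assume that they do, and let $K=3t_0$.

The ``if'' direction is immediate, since every $G\in\A$ is contained in $B$. For the converse, suppose that $F'$ explains all the reports. Call a $d$-element set \emph{available} if it is contained in a member of $\A$. We have $D_F(G)\subseteq D_{F'}(G)$ for each available $G$, because a pattern on a $G$-subcube is part of a pattern on a larger subcube. The available sets cover $B$, and $|B|\ge t_0d$. So there is a chain of $t_0$ available sets. Let $T$ be its union.

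By Lemma~\ref{lem:permute}, for each $x\in\bits^n$ there is a unique vector $\tau(x)$, zero on $T$, such that translation by $\tau(x)$ carries the $T$-subcube through $x$ to one on which $F'$ has the same pattern as $F$ has on the original. The map $x\mapsto x+\tau(x)$ is a bijection, and $F'(x+\tau(x))=F(x)$.

We claim that $\tau(x)_j=0$ and $\tau(x+e_j)=\tau(x)$ for all $j\in B$. This is clear for $j\in T$. Otherwise, extend the chain by an available set containing $j$, and let $T'$ be the new union. By Lemma~\ref{lem:permute} for the longer chain, some translation that is zero on $T'$ carries the $T'$-subcube through $x$ to one on which $F'$ has the same pattern. This subcube contains the $T$-subcubes through both $x$ and $x+e_j$. By uniqueness, the translation equals both $\tau(x)$ and $\tau(x+e_j)$, which proves the claim.

Hence $\tau$ is zero on $B$ and depends only on the coordinates outside $B$. So the bijection $x\mapsto x+\tau(x)$ has the required form.
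\end{proof}

\section{Recovering the Whole Model}\label{sec:whole}

When the causes of $C$ affect one another, an expert who changes one of them unknowingly changes others. Her report is then no longer a pattern on a subcube. In addition, the policymaker may not know which variables are the parents of $C$. We show that both difficulties can be overcome if she has all the reports, on all endogenous variables, for focus areas up to a given size. We assume that she knows the variables, and which of them are exogenous.

\subsection{Positive models and generic equations}

\begin{definition}
$M$ is \emph{positive} if, for every endogenous variable $C$ and every variable $X$ other than $C$ and its descendants, each setting of $\Par(C)\cup\{X\}$ occurs in some context.
\end{definition}

Fix integers $d,s\ge1$. Let $F$ be a function of at least $d$ variables, and let $S$ be a set of $d-1$ of them. A \emph{point} is a setting $y$ of the remaining variables, and its \emph{color} $c(y)$ is the function $F(y,\cdot)$ on $\bits^S$. A point is \emph{unique} if no other point has its color.

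\begin{definition}
$F$ is \emph{$(d,s)$-generic} if the following hold for every such $S$ and every set $T$ of $s$ variables outside $S$ (or of all the variables outside $S$, if there are fewer than $s$):
\begin{enumerate}[(G1)]
\item the points of a $T$-subcube have distinct colors;
\item two distinct $T$-subcubes have at most one color in common;
\item each $T$-subcube has fewer than $s$ points that are not unique.
\end{enumerate}
\end{definition}

A generic function depends on all its variables, by (G1). For each $S$, at least half of the points are unique, by (G1) and (G3).

\begin{theorem}\label{thm:whole}
\begin{enumerate}[(a)]
\item There is an algorithm with the following guarantee. Let $M$ be a positive acyclic binary model in which every equation with at least $d$ parents is a $(d,s)$-generic function of those parents. Given $d$, $s$, and the sets $D_M(C,G)$ for all endogenous $C$ and all $G$ with $C\notin G$ and $|G|\le d$, the algorithm outputs the graph and all the equations of $M$, in time polynomial in the size of its input.
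\item Fix $\epsilon\in(0,1)$, let $n$ be sufficiently large, and let $h\in[1/n,1]$. Let $s=\lceil2/\epsilon\rceil$, and let $d$ be the least integer with $h2^{d-1}\ge(1+\epsilon)n$. Then an $h$-random function of at least $d$ and at most $n$ variables is $(d,s)$-generic with probability at least $1-2^{-\epsilon n/2}$.
\end{enumerate}
\end{theorem}

Thus, take any acyclic graph on $N$ variables with in-degree at most $n$. Let the equations with at least $d$ arguments be $h$-random and the others arbitrary. With probability at least $1-N2^{-\epsilon n/2}$, either the model is not positive or the algorithm recovers it.

\begin{proof}
For (b), fix $S$ and $T$. The colors of distinct points are independent, and each takes any given value with probability at most $2^{-(1+\epsilon)n}$. So (G1) fails with probability at most $2^{n+s-(1+\epsilon)n}$. If (G1) holds and (G2) fails, there are two disjoint pairs of equally colored points joining the same two subcubes. This has probability at most $2^{2n+2s-2(1+\epsilon)n}$. If (G1) holds and (G3) fails, then $s$ points of one subcube have the colors of $s$ distinct points outside it. This has probability at most $2^{n+s^2+sn-s(1+\epsilon)n}\le2^{s^2-n}$. There are $2^{O(\log^2n)}$ choices of $S$ and $T$, and (b) follows.

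For (a), view a report with focus $S\cup\{X\}$ as a pair of functions on $\bits^S$, its \emph{halves} at $X=0$ and $X=1$. We repeatedly use the following observation. Suppose that $S$ consists of $d-1$ parents of $C$, and that in some topological order all parents outside $S\cup\{X\}$ precede all of $S$. Then intervening on $S$ does not affect those parents. So the half at $X=b$ is $c(y)$, where $y$ gives the values of the parents outside $S$ when $X$ is set to $b$. If $X$ has value $b$ in the context anyway, then $y$ gives their actual values.

\medskip\noindent\emph{Step 1: finding an order.}
Draw an edge from $X$ to $C$ if some report on $C$ depends on $X$. This happens only if $X$ is an ancestor of $C$. We claim that it happens whenever $X$ is a parent. If $|\Par(C)|\le d$, take the report with focus $\Par(C)$. Otherwise, let $S$ consist of the last $d-1$ parents other than $X$ in some topological order, and let $y$ be a unique point. By positivity, $y$ occurs in some context. In that context, the report with focus $S\cup\{X\}$ has one half $c(y)$, and its other half is the color of a different point. So the report depends on $X$.

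It follows that the graph we have drawn is acyclic, and that any topological order of it is a topological order of $M$. Fix one. We now treat each endogenous variable $C$ separately.

\medskip\noindent\emph{Step 2: finding the last parents.}
Suppose that we know the set $S$ of the last $i$ parents of $C$, where $0\le i<d$. If $X\notin S$ comes after all the remaining parents, then no report with focus $S\cup\{X\}$ depends on $X$. If $X$ is the last remaining parent, then some such report does: take a setting of the parents at which flipping $X$ changes $C$, and a context in which that setting occurs. So we can find the next parent, or learn that there is none.

If $C$ has fewer than $d$ parents, we find them all, and the report with focus $\Par(C)$ is the equation. Otherwise we obtain the set $S$ of the last $d-1$ parents, and it remains to find the other parents and the color of every point.

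\medskip\noindent\emph{Step 3: finding the other parents and the unique points.}
For $X\notin S$ that precedes $C$, let $H(X,b)$ be the set of halves at $X=b$ of the reports with focus $S\cup\{X\}$. By our observation and positivity, $H(X,b)=\{c(y):y_X=b\}$ if $X$ is a parent, and $H(X,b)$ is the set of all colors if it is not. Since there is a unique point, $X$ is a parent iff $H(X,0)\ne H(X,1)$.

A color belongs to a unique point iff, for each parent $X\notin S$, it lies in only one of $H(X,0)$ and $H(X,1)$. In that case these memberships spell out the point. If there are at most $s$ parents outside $S$, then all points are unique by (G1), and we are done.

\medskip\noindent\emph{Step 4: finding the remaining colors.}
Let $T$ consist of the last $s$ parents outside $S$, and consider only the reports with focus $S\cup\{X\}$ for $X\in T$. The halves of such a report are the colors of two points that first differ at $X$. In particular, the two points lie in the same $T$-subcube. By positivity, for every point $y$ and every $X\in T$, there is such a report arising from $y$ and some point $y^X$. The $s$ points $y^X$ are distinct, so by (G3) one of them is unique.

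It follows that the colors occurring in a $T$-subcube $\beta$ are exactly those that are paired, in one of these reports, with the color of a unique point of $\beta$. We can therefore compute this set of colors. By (G1), each of them belongs to just one point $y\in\beta$. To find $y_X$ for $X\in T$, take a report with focus $S\cup\{X\}$ that has $c(y)$ as one half and a color of $\beta$ as the other; we have just seen that there is one. Its halves are distinct by (G1), so by (G2) it can have arisen only in $\beta$. Hence $y_X$ is the value of $X$ at which $c(y)$ appears. This determines the equation for $C$.

At least half of the points are unique, and their colors all appear in the input. So the table of each equation has size polynomial in the input, and each step takes polynomial time.
\end{proof}

Positivity holds if the variables have enough noise of their own. For example, suppose that all equations are $h$-random, with $d$ as in part (b), and that each endogenous variable has $d+1$ exogenous parents with no other child. By a union bound, with probability at least $1-N2^{-n}$, no equation becomes constant when all its arguments except $d$ of these parents are fixed. We can then realize any setting of $\Par(C)\cup\{X\}$. We set the exogenous variables in this set as required, and treat its endogenous variables in topological order, giving each the required value by means of $d$ private parents other than $X$.

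\subsection{The extra variable is needed}

For uniformly random equations, Theorem~\ref{thm:main} requires $2^d\ge(1+\epsilon)n$, while Theorem~\ref{thm:whole} requires $2^{d-1}\ge(1+\epsilon)n$. The difference is real.

\begin{proposition}
Let $n$ be sufficiently large, and let $d\ge1$ satisfy $2^{d-1}\le n-4\log n$. There is a family of positive acyclic models $M_F$, indexed by the functions $F:\bits^n\to\bits$, that differ only in the equation $C=F(Y_1,\ldots,Y_n)$ and have the following property. For uniformly random $F$, with probability $1-2^{-\Omega(n)}$, there is an $F'\ne F$ such that $M_F$ and $M_{F'}$ yield the same sets of reports for all focus areas of size at most $d$.
\end{proposition}

\begin{proof}
Let $Y_1$ be exogenous. For $2\le i\le n$, let $U_i,U_i',U_i''$ be exogenous, and let
\[
Y_i=U_i+(Y_1+U_i')U_i''\pmod 2.
\]
Call $\{Y_i,U_i,U_i',U_i''\}$ \emph{group} $i$. The model is positive, because we can control $Y_i$ through $U_i$ or, if the value of $U_i$ is prescribed, through $U_i'$ with $U_i''=1$.

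Let $F'(y)=F(y+e_1)$. By Proposition~\ref{pro:small}, with probability $1-2^{-\Omega(n)}$, both $F(0,\cdot)$ and $F(1,\cdot)$ display every pattern on every set of at most $d-1$ variables, and $F'\ne F$. Assume that this is so. Reports on variables other than $C$ do not involve $F$. Consider reports on $C$ with focus $G$, where $|G|\le d$.

Suppose first that the set $I$ of groups that meet $G$ has at most $d-1$ elements. For $b=0,1$, let $z^b$ list the values of the $Y_i$ in the other groups when $Y_1=b$. By choosing the context in those groups, we can make $(z^0,z^1)$ any pair that we like. So the two patterns $F(0,\cdot,z^0)$ and $F(1,\cdot,z^1)$ on $\{Y_i:i\in I\}$ range over all pairs of functions, and the same is true for $F'$. The report is determined by this pair, together with the context for $Y_1$ and the groups in $I$. Hence the two models have the same set of reports.

Otherwise, $G$ consists of one variable from each of $d$ groups, and $Y_1\notin G$. Given a context, flip $Y_1$. In each group, flip $U_i'$ if $U_i'\notin G$, and add $U_i''$ to $U_i$ if $U_i'\in G$. In the new context, $Y_2,\ldots,Y_n$ respond to each intervention on $G$ exactly as before. So the report of $M_{F'}$ in the new context is the report of $M_F$ in the old one. This change of context is a bijection, so the sets of reports again agree.
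\end{proof}

\section{Conclusion}\label{sec:conclusion}

For typical binary mechanisms and complete panels, asking for a model that explains each expert in a single context does more than reconcile the experts. Once their focus areas pass a logarithmic threshold and cover all the causes, it identifies the truth, including interactions that none of them has examined. The threshold has a simple meaning. A report is useful when it contains more bits than are needed to name the context that produced it. This suggests that a policymaker should keep conflicting reports separate rather than pool them.

Our results are asymptotic, and we have made no attempt to optimize the constants. They assume accurate reports, and a number of experts that is exponential in the in-degree, as it must be for mechanisms with no short description. It would be useful to know how many missing or mistaken reports can be tolerated, and what can be learned from a small panel about a mechanism that does have a short description. There is also a computational question. Theorem~\ref{thm:whole} gives an efficient algorithm by using focus areas that overlap heavily. Theorem~\ref{thm:main} shows that overlap is not needed for identification, but we do not know an efficient way to find the mechanism when the areas are disjoint and of logarithmic size.

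\end{document}
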